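# Sharp Limits of Quantized Order Estimation under Bounded Threshold Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the last coefficients of an autoregressive exogenous input (ARX) system can be if its orders are to be recovered from quantized outputs. The system is stable, the noise is standard Gaussian, the input is i.i.d. uniform, and order bounds are known. The thresholds of a uniform quantizer are displaced by unknown offsets, which have a known bound $\rho>0$ and may depend on the whole record. This model includes the description of quantization error as bounded noise that underlies the order estimator of Jing (2025). For the autoregressive order, the smallest coefficient detectable from $n$ samples is $(2+o(1))\rho/(\kappa\sqrt{2\log n})$, where $\kappa$ is an explicit variational constant of the system. For the input order, there is an exact threshold that does not decrease with $n$. Neither limit depends on the quantization step, and one estimator attains both. If the offsets depend only on the past, the input threshold is unchanged and the autoregressive threshold is determined up to a constant factor.

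*Key words:* ARX systems; Quantized output; Order estimation; Lower bounds; Coupling.

## 1 Introduction

Quantization error can be treated as a known function of the output or as an unknown bounded disturbance, and both views are used in system identification (Wang, Zhang, & Yin, 2003). With exactly known thresholds, Rásonyi (2016) proved consistency of maximum likelihood for a rounded Gaussian AR(1) process, using distribution tails to identify the scale. Shi, Wang, Johansson, and Rojas (2026) designed thresholds for systems with memory through the Fisher information. Bounded disturbances lead to set-membership estimation (Milanese & Vicino, 1991). In that setting, Tse, Dahleh, and Tsitsiklis (1993) analyzed the best worst-case asymptotic $\ell_1$ error.

For exact data, consistent order estimation is classical (Hannan & Quinn, 1979; Guo, Chen, & Zhang, 1989). Jing (2025) studied outputs quantized with step $\varepsilon$. That paper treats the quantization error as bounded noise and adds a penalty proportional to $n$ to the least squares residual. Its Theorems 3.1 and 3.2 give consistency when the penalty lies in a certain interval. The intervals are nonempty only if the squared last coefficients $a_{p_0}^2$ and $b_{q_0}^2$ exceed system-dependent multiples of $\sqrt\varepsilon$.

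This raises the question of how far these restrictions can be relaxed, by any estimator, when the error is known only through a bound. We answer it for stable systems with standard Gaussian noise, i.i.d. uniform input and known order bounds. Our sensor is a uniform quantizer whose thresholds are accurate to within a known $\rho$. The contributions are as follows.

- For the autoregressive order, the restriction can be removed. However, detecting a last coefficient $\alpha\to0$ requires $\log n\sim2\rho^2/(\kappa\alpha)^2$ when the offsets are arbitrary, and this constant is attained (Theorem 3.1). For offsets that depend only on the past, we obtain the same order of magnitude but not the exact constant.

- For the input order, a restriction is unavoidable. The exact one is linear in $\rho$ (Theorem 3.2). It has the form familiar from Tse et al. (1993), and we show that unbounded process noise and quantization do not raise it.

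- The sharp lower bound comes from a nonlinear coupling of two nearby Gaussian autoregressions in the maximum norm (Lemma 3.5). Couplings also give lower bounds under Wasserstein contamination (Liu & Loh, 2021; Chao & Dobriban, 2023), for independent samples and perturbations bounded on average. The optimal mean-square coupling of stationary Gaussian processes is due to Gray, Neuhoff, and Shields (1975). We know of no earlier sharp counterpart for the maximum norm.

The lower bounds require $\rho>0$. They do not apply to methods that exploit exactly known thresholds.

We identify a power series $f=\sum_{j\ge0}f_jz^j$ with its coefficient sequence, which defines $\|f\|_r$ and $\langle f,g\rangle$. Recall that $\|fg\|_r\le\|f\|_1\|g\|_r$. A series acts on $\mathbb R^n$ as a causal filter with zero initial state. Throughout,
$$R=R_n=\sqrt{2\log n}.$$
Section 2 gives the model, Section 3 the results, and Section 4 explicit values of the constants. Section 5 concludes. The longer proofs are in the appendices.

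## 2 Model

The system is
$$A(z)y_{t+1}=B(z)u_t+w_{t+1},\qquad t\ge0, \tag{1}$$
where $z$ is the backward shift and
$$A(z)=1+a_1z+\dots+a_{p_0}z^{p_0},\qquad B(z)=b_1+\dots+b_{q_0}z^{q_0-1}.$$
The last coefficients are nonzero, and $q_0=0$ means $B=0$. We set $a_0=1$, $y_t=w_t=0$ for $t\le0$, and $u_t=0$ for $t<0$.

Let $Q_\varepsilon(x)=\varepsilon\lfloor x/\varepsilon+1/2\rfloor$ for $\varepsilon>0$, and let $Q_0(x)=x$. The sensor reports
$$s_t=Q_\varepsilon(y_t+d_t),\qquad |d_t|\le\rho. \tag{2}$$
Hence
$$|s_t-y_t|\le\mu:=\varepsilon/2+\rho. \tag{3}$$
The data are $\mathcal D_n=(u_0,\dots,u_{n-1},s_1,\dots,s_n)$.

The offsets $d_1,\dots,d_n$ are unobserved. They may be any measurable functions of $(u_0,\dots,u_{n-1},w_1,\dots,w_n)$, and they may depend on the system and on $n$. They are called *predictable* if $d_t$ depends only on inputs and noises with index less than $t$.

**Remark 2.1.** The case $\rho=0$ is the ideal quantizer. The case $\varepsilon=0$, with $\rho$ equal to half the step of a given quantizer, retains only the error bound of that quantizer. This bound is the source of inequality (6) in Jing (2025).

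## 3 Limits of order estimation for quantized ARX systems

Fix order bounds $p^*,q^*\ge1$. Let $\mathcal P$ be the space of real polynomials $D$ with $D(0)=0$ and $\deg D\le p^*$. For stable $A$ and $D\in\mathcal P$, define
$$N_A(D)=\sup_{v\ne0}\frac{|\langle v/A,\;vD/A^2\rangle|}{\|v/A\|_2\,\|v\|_1}, \tag{4}$$
where $v$ ranges over all real polynomials. Put
$$\kappa_p(A)=\min_DN_A(D),\qquad\bar\kappa_p(A)=\min_D\|D/A^2\|_2, \tag{5}$$
with both minima over monic $D\in\mathcal P$ of degree $p$. Finally, put
$$\Delta_q(A)=\min\{\|E/A\|_1: E\text{ monic of degree }q-1\}. \tag{6}$$

To interpret (4), apply a filter $v$ to the output. The noise response then has stationary standard deviation $\|v/A\|_2$, while the offsets contribute at most $\rho\|v\|_1$. The quotient in (4) is the absolute derivative of this standard deviation in the direction $D$, divided by $\|v\|_1$.

### 3.1 Assumptions

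**Assumption 3.1.** The $w_t$, $t\ge1$, are i.i.d. standard Gaussian. The $u_t$, $t\ge0$, are i.i.d. uniform on $[-\delta,\delta]$, with $\delta>0$, and are independent of the noise.

**Assumption 3.2.** $A$ is stable, that is, it has no zero in $|z|\le1$.

**Assumption 3.3.** $p_0\le p^*$ and $q_0\le q^*$. The numbers $p^*,q^*,\delta$, $\varepsilon\ge0$ and $\rho\ge0$ are fixed and known.

Let $\Theta\subset\mathbb R^{p^*+q^*}$ be the open set of pairs $\theta=(A,B)$ that satisfy Assumptions 3.2–3.3. Factoring $A$ shows that $\|A\|_1\le2^{p^*}$. By Cauchy's estimate, each stable $A$ has a neighborhood on which
$$|(1/A')_j|\le C\lambda^j\qquad(j\ge0) \tag{7}$$
for some $C$ and $\lambda<1$. In particular, $A'\mapsto1/A'$ is continuous in $\ell_1$.

**Remark 3.1.** To describe coefficients that shrink with $n$, we let the record of length $n$ be generated by a system $\theta_n=(A_n,B_n)$, where $\theta_n\to\theta\in\Theta$. All records use the same sequence $(u_t,w_t)$. A fixed system is the case $\theta_n=\theta$.

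### 3.2 The limit for $p_0$

Put $m=\lceil R^{1/2}\rceil$ and $\zeta=R^{-1/6}$. For $2m\le t\le n$, define the windows
$$W_t=(w_{t-i})_{0\le i<2m},\qquad U_t=(u_{t-1-i})_{0\le i<2m},\qquad S_t=(s_{t-i})_{0\le i<m}.$$

First, we check that the constants in (5) are finite and positive.

**Lemma 3.1.** *For stable $A$, $N_A$ is a norm on $\mathcal P$, and*
$$\big(2\sqrt2\,\|A\|_1^2\big)^{-1}\le\kappa_p(A)\le\bar\kappa_p(A),\qquad1\le p\le p^*.$$

*Proof:* The Cauchy–Schwarz inequality gives $N_A(D)\le\|D/A^2\|_2$, so $N_A$ is a finite seminorm. Let $K=D/A$, so that $K_0=0$. Taking $v=A(1+z^j)$ with $j\ge1$ gives $N_A(D)\ge|K_j|/(2\sqrt2\|A\|_1)$. The claims follow from $\|D\|_\infty\le\|A\|_1\|K\|_\infty$. ∎

A large Gaussian sample fills an ellipsoid with a sharp boundary (Geffroy, 1961; Goodman, 1988). We need the following version for growing windows.

**Lemma 3.2.** *Under Assumption 3.1, there is an event $\Omega_0$ of probability one on which the following hold for all large $n$.*

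*(a) $\|W_t\|_2\le R+\zeta^2$ for all $t$.*

*(b) If $\omega,\nu\in\mathbb R^{2m}$ satisfy $\|\omega\|_2\le R$ and $\|\nu\|_\infty\le\delta$, then some $t$ satisfies $\|W_t-\omega\|_2\le2\zeta^2$ and $\|U_t-\nu\|_\infty\le\zeta^2$.*

*Proof:* See Appendix A.

Next, we define the estimator. For $\theta=(A,B)\in\Theta$ and $\omega,\nu\in\mathbb R^{2m}$, let $F_\theta(\omega,\nu)\in\mathbb R^m$ have entries
$$F_\theta(\omega,\nu)_i=\sum_{j=0}^{2m-1-i}\big((1/A)_j\,\omega_{i+j}+(B/A)_j\,\nu_{i+j}\big),\qquad0\le i<m. \tag{8}$$
Define the ellipsoid $\mathcal E_\theta(\nu)=\{F_\theta(\omega,\nu):\|\omega\|_2\le R\}$. Call $\theta$ *compatible* with $\mathcal D_n$ if the following conditions hold.

- **(C0)** $\|B/A\|_1\le1/\zeta$.
- **(C1)** For every $t$, some $x\in\mathcal E_\theta(U_t)$ satisfies $\|S_t-x\|_\infty\le\mu+\zeta$.
- **(C2)** For every $\nu\in[-\delta,\delta]^{2m}$ and $x\in\mathcal E_\theta(\nu)$, some $t$ satisfies $\|U_t-\nu\|_\infty\le\zeta^2$ and $\|S_t-x\|_\infty\le\mu+\zeta$.

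Thus the data must stay near the ellipsoids and must also fill them. The estimates are
$$\hat p_n=\min\{p_0(\theta):\theta\text{ compatible}\},\qquad\hat q_n=\min\{q_0(\theta):\theta\text{ compatible}\}, \tag{9}$$
where $p_0(\theta)$ and $q_0(\theta)$ are the orders of $\theta$. Both are set to zero if no $\theta$ is compatible. They are measurable, because (C0)–(C2) are closed conditions and $\Theta$ is $\sigma$-compact.

**Lemma 3.3.** *Suppose Assumptions 3.1–3.3 hold and $\mathcal D_n$ is generated by $\theta_n\to\theta\in\Theta$. On $\Omega_0$, for all large $n$ and all offsets, $\theta_n$ is compatible with $\mathcal D_n$. In particular, (9) eventually does not overestimate either order.*

*Proof:* The norms $\|1/A_n\|_1$ and $\|B_n/A_n\|_1$ are bounded. This gives (C0) and shows that the maps $F_{\theta_n}$ are uniformly Lipschitz in the maximum norm.

By Lemma 3.2(a), $\max_{t\le n}|w_t|\le R+1$. The terms of $y_{t-i}$ omitted from $F_{\theta_n}(W_t,U_t)_i$ have $j>m$. By (7), their sum is $O(R\lambda^m)=o(\zeta^2)$. So (3) gives
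$$\|S_t-F_{\theta_n}(W_t,U_t)\|_\infty\le\mu+o(\zeta^2).$$
For (C1), project $W_t$ onto the ball of radius $R$. For (C2), apply Lemma 3.2(b). Each operation adds an error $O(\zeta^2)=o(\zeta)$. ∎

The next lemma is deterministic. Although compatibility allows an error of $\varepsilon/2+\rho$, the step $\varepsilon$ disappears from its conclusion.

**Lemma 3.4.** *Let $\theta_n\to(A,B)\in\Theta$. Suppose that, for $n$ in an infinite set, $\theta_n$ and $\theta_n'=(A_n',B_n')\in\Theta$ are compatible with the same data of the form (2). Then, along this set,*
$$\limsup R\,N_A(A_n'-A_n)\le2\rho,\qquad\limsup\delta\,\|(B_n'-B_n)/A\|_1\le2\rho. \tag{10}$$

*Proof:* See Appendix B.

The matching lower bound uses the following coupling.

**Lemma 3.5.** *Let $A_n\to A$ be stable polynomials of degree at most $p^*$ with constant term one. Let $D\in\mathcal P$, $\eta_n\to0$, $A_n'=A_n+\eta_nD$ and $c>N_A(D)$. There are diffeomorphisms $\Phi_n$ of $\mathbb R^n$ that preserve the standard Gaussian law and satisfy, for standard Gaussian $w\in\mathbb R^n$,*
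$$\mathbb P\Big(\big\|(A_n')^{-1}\Phi_n(w)-A_n^{-1}w\big\|_\infty\le c\,|\eta_n|R\Big)\to1.$$

*Proof:* See Appendix C.

These lemmas give the main result.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold and $\mathcal D_n$ is generated by $(A_n,B_n)\to(A,B)\in\Theta$. Let each $A_n$ have degree $p\ge1$ and last coefficient $\alpha_n$.*

*(i) If*
$$\liminf_{n\to\infty}\kappa_p(A)\,|\alpha_n|\sqrt{2\log n}>2\rho, \tag{11}$$
*then almost surely $\hat p_n=p$ for all large $n$ and all offsets.*

*(ii) If*
$$\limsup_{n\to\infty}\kappa_p(A)\,|\alpha_n|\sqrt{2\log n}<2\rho, \tag{12}$$
*then there are stable $A_n'\to A$ of degree less than $p$, and offsets for the systems $(A_n,B_n)$ and $(A_n',B_n)$, such that the total variation distance between the laws of their data $\mathcal D_n$ and $\mathcal D_n'$ tends to zero. Consequently, every estimator $\tilde p_n$ satisfies*
$$\mathbb P\big(\tilde p_n(\mathcal D_n)<p\big)+\mathbb P\big(\tilde p_n(\mathcal D_n')\ge p\big)\to1.$$

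*(iii) If (12) holds with $\bar\kappa_p(A)$ in place of $\kappa_p(A)$, then the offsets in (ii) can be chosen predictable.*

*Proof:* (i) Work on $\Omega_0$. By Lemma 3.3, $\hat p_n\le p$ for large $n$. Suppose that for infinitely many $n$ some offsets give $\hat p_n<p$. Choose compatible $\theta_n'$ with $\deg A_n'<p$. Then $A_n'-A_n$ has degree $p$ and last coefficient $-\alpha_n$, so
$$N_A(A_n'-A_n)\ge\kappa_p(A)|\alpha_n|.$$
By (11), this contradicts (10).

(ii) Let $D$ attain $\kappa_p(A)$, and put $A_n'=A_n-\alpha_nD$. This polynomial has degree less than $p$. By (12) and Lemma 3.1, $\alpha_n\to0$. Hence $A_n'\to A$, and $A_n'$ is stable for large $n$.

Choose $c>\kappa_p(A)$ with $\limsup c|\alpha_n|R<2\rho$, and take $\Phi_n$ from Lemma 3.5. Drive $(A_n,B_n)$ by $(u,w)$ and $(A_n',B_n)$ by $(u,w')$, where $w'=\Phi_n(w)$. Both pairs have the law in Assumption 3.1. The input responses differ by at most $\delta\|B_n/A_n'-B_n/A_n\|_1\to0$. Therefore the outputs satisfy
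$$\mathbb P\Big(\max_{t\le n}|y_t'-y_t|\le2\rho\Big)\to1. \tag{13}$$
On this event put $d_t=-d_t'=(y_t'-y_t)/2$, and elsewhere put $d_t=d_t'=0$. Since $\Phi_n$ is invertible, each offset sequence is a function of the input and noise of its own system. On the event in (13), $y_t+d_t=y_t'+d_t'$ for all $t\le n$, so $\mathcal D_n=\mathcal D_n'$.

(iii) Let $D$ attain $\bar\kappa_p(A)$, define $A_n'$ as in (ii), and take $w'=w$. The noise responses differ by $\alpha_nD(A_nA_n')^{-1}w$. Each entry of this vector is centered Gaussian with standard deviation at most $|\alpha_n|(\bar\kappa_p(A)+o(1))$. Since $n\,\mathbb P(|w_1|>R)\to0$, a union bound gives (13).

Because $D(0)=0$, the difference $y_t'-y_t$ is predictable. Take $d_t=-d_t'$ equal to $(y_t'-y_t)/2$ clipped to $[-\rho,\rho]$. ∎

**Remark 3.2.** For a fixed system with $p_0\ge1$, condition (11) always holds, and Lemma 3.3 covers $p_0=0$. Hence $\hat p_n\to p_0$ almost surely for every $\theta\in\Theta$, every $\varepsilon$ and every $\rho$. For $\rho>0$, the boundary between (11) and (12) is
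$$\log n\sim\frac{2\rho^2}{\kappa_p(A)^2\alpha_n^2}.$$

**Remark 3.3.** No deterministic penalty $l_n$ gives the least squares criterion of Jing (2025) this consistency. Take $\varepsilon=0$, $\rho>0$, $p^*=q^*=1$ and $B=1$. In both cases below, $s_t$ is uncorrelated with $u_t$. So adding the regressor $s_t$ lowers the residual sum of squares by $(g+o(1))n$ almost surely, where $g=\lim_t(\mathbb Es_{t+1}s_t)^2/\mathbb Es_t^2$.

- If $A=1$ and $d_t=\rho\operatorname{sign}(y_{t-1})$, then $\mathbb Es_{t+1}s_t=\rho\,\mathbb E|y_1|$, so $g=g_0>0$. Consistency requires $\liminf l_n/n\ge g_0$.
- If $A=1+az$ with $0<|a|<1$ and $d_t=0$, then $g=g_a=a^2(1+\delta^2/3)/(1-a^2)$. Consistency requires $\limsup l_n/n\le g_a$.

These requirements conflict for all small $a\ne0$.

### 3.3 The limit for $q_0$

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold for a fixed system $(A,B)$ with $q_0\ge1$.*

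*(i) If*
$$\delta\,|b_{q_0}|\,\Delta_{q_0}(A)>2\rho, \tag{14}$$
*then almost surely $\hat q_n=q_0$ for all large $n$ and all offsets.*

*(ii) If (14) fails, then there is a system $(A,B')$ of smaller input order, and there are predictable offsets for both systems, such that their data coincide for every $n$. No estimator of the input order is consistent for both.*

*Proof:* (i) On $\Omega_0$, Lemma 3.3 gives $\hat q_n\le q_0$ for large $n$. If a compatible $\theta_n'$ has smaller input order, then $B_n'-B$ has degree $q_0-1$ and last coefficient $-b_{q_0}$. Thus
$$\|(B_n'-B)/A\|_1\ge|b_{q_0}|\Delta_{q_0}(A).$$
By (10) and (14), this occurs for only finitely many $n$.

(ii) Let $E$ attain $\Delta_{q_0}(A)$, and put $B'=B-b_{q_0}E$. Drive both systems by the same input and noise. Then $y_t'-y_t=-b_{q_0}(E/A)(z)u_{t-1}$. This is predictable and bounded in absolute value by $\delta|b_{q_0}|\Delta_{q_0}(A)\le2\rho$. Take $d_t=-d_t'=(y_t'-y_t)/2$. ∎

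**Remark 3.4.** The two orders behave differently because the noise is unbounded and the input is bounded. A change in $A$ is amplified by noise excursions of size $\sqrt{2\log n}$. A change in $B$ acts only on signals of size at most $\delta$.

## 4 Numerical example

Consider deciding between $p_0=0$ and $p_0=1$. The limit polynomial is $A=1$, and $D=z$. Thus $\bar\kappa_1(1)=1$ and
$$\kappa_1(1)=\sup_{v\ne0}\frac{|J(v)|}{\|v\|_1\|v\|_2},\qquad J(v)=\sum_iv_iv_{i+1}.$$

**Proposition 4.1.** *Let $r\approx0.4406$ be the positive root of $2r^3+2r^2+r=1$. Then*
$$\kappa_1(1)=\frac{1+2r}{2\sqrt2\,(1+r)\sqrt{1+r^2}}\approx0.4225. \tag{15}$$

*Proof:* Fix $k\ge4$, and let $\kappa$ be the maximum of the quotient over $\mathbb R^k$. Taking absolute values and deleting zero entries do not decrease it. So there is a maximizer $v$ with $\|v\|_1=1$ that consists of $\ell\le k$ consecutive positive entries. Put $\beta=J(v)/\|v\|_2^2$.

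The vector $(1,2,2,1)$ gives $\kappa^2\ge8/45$. Also, $J(v)$ is at most the product of the sums of the odd and the even entries, so $J(v)\le1/4$. Since $\kappa^2=\beta J(v)$, we get $\beta\ge32/45$.

Write $J(x)=x^\top Px/2$, where $P$ is the adjacency matrix of the path on $\ell$ vertices. Its eigenvalues are $2\cos(j\pi/(\ell+1))$ for $1\le j\le\ell$. The eigenvectors with even $j$ span the vectors that are antisymmetric under reversal. Thus $\beta\le\cos(\pi/(\ell+1))<1$. Since $32/45>\cos(\pi/4)$, we have $\ell\ge4$.

On the probability simplex in $\mathbb R^\ell$,
$$J(x)\le\kappa\|x\|_2\le\frac\beta2\|x\|_2^2+\frac{\kappa^2}{2\beta},$$
with equality at $v$. So $v$ is an interior maximizer of $x^\top(P-\beta I)x$ on the simplex. It follows that $(P-\beta I)v$ is a constant vector and that this quadratic form is nonpositive on vectors with zero sum.

The second fact gives $2\cos(2\pi/(\ell+1))\le\beta<1$, so $\ell=4$. By the first, the antisymmetric part of $v$ lies in the kernel of $P-\beta I$. It vanishes because $\beta>2\cos(2\pi/5)$.

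Hence $v$ is proportional to $(r,1,1,r)$ for some $r>0$, and its quotient is the expression in (15). Setting the derivative to zero gives the cubic. The value does not depend on $k$. ∎

For every quantization step and every $\rho>0$, the smallest detectable $|a_1|$ is therefore asymptotically about
$$3.35\,\rho/\sqrt{\log n}.$$
Using the same noise for both systems, as in Theorem 3.1(iii), gives only the constant $\sqrt2$. For predictable offsets, the threshold lies between these two values.

For the input order, let $A=1+az$ and $q_0=2$. Then
$$\|(x+z)/A\|_1=|x|+\frac{|1-ax|}{1-|a|},$$
whose minimum over $x$ is $1/\max(|a|,1-|a|)$. So (14) becomes $\delta|b_2|>2\rho\max(|a|,1-|a|)$.

## 5 Conclusion

For stable Gaussian ARX systems with uniform inputs and arbitrary bounded threshold errors, both orders have sharp detection limits. The restriction on $a_{p_0}$ in Jing (2025) can be removed, at the cost of a sample size exponential in $\rho^2/a_{p_0}^2$. The restriction on $b_{q_0}$ can be weakened to (14) and no further. The estimator (9) establishes attainability, and we make no claim that it can be computed efficiently. The exact autoregressive constant for predictable offsets remains open.

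## A Proof of Lemma 3.2

Put $h=\zeta^2$. Then $Rh=R^{2/3}$ and $m\log R=o(R^{2/3})$.

(a) For $x>2m$, Chernoff's bound gives
$$\mathbb P(\|W_t\|_2^2>x)\le(x/2m)^me^{m-x/2}.$$
Take $x=(R+h/2)^2$ and sum over $t$. For large $n$,
$$\mathbb P\big(\max_t\|W_t\|_2>R+h/2\big)\le\exp(-R^{2/3}/4).$$
These bounds are summable along $n=2^k$, so the Borel–Cantelli lemma applies along that sequence.

If $2^{k-1}<n\le2^k$, every window for $n$ is contained in a window for $2^k$. Moreover, $R_{2^k}-R_n=O(1/R_n)=o(h_n)$ and $h_{2^k}\le h_n$. This proves (a).

(b) Partition $\mathbb R^{2m}$ into cubes of side $h/(4m)$, and keep those that meet the ball of radius $R-h$. Each has diameter at most $h/2$. Partition $[-\delta,\delta]^{2m}$ into $\lceil2\delta/h\rceil^{2m}$ equal cubes.

There are $e^{O(m\log R)}$ products of a noise cube and an input cube. For large $n$, each contains $(W_t,U_t)$ with probability at least
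$$\exp\big(-(R-h/2)^2/2-O(m\log R)\big)\ge n^{-1}e^{R^{2/3}/4}.$$
There are at least $n/(4m)$ disjoint, and hence independent, windows. So the probability that some product is never visited is at most
$$\exp\big(O(m\log R)-e^{R^{2/3}/4}/(4m)\big)\le n^{-2}$$
for large $n$. By the Borel–Cantelli lemma, almost surely all products are visited for all large $n$. Apply this to the product containing $((1-h/R)\omega,\nu)$. ∎

## B Proof of Lemma 3.4

Write $[f]$ for the first $2m$ coefficients of $f$. Regard a polynomial $v$ of degree less than $m$ as a vector in $\mathbb R^m$. Throughout, $\nu$ ranges over $[-\delta,\delta]^{2m}$. By (8),
$$H_n(v,\nu):=\max_{x\in\mathcal E_{\theta_n}(\nu)}\langle v,x\rangle=R\|[v/A_n]\|_2+\langle[vB_n/A_n],\nu\rangle. \tag{B.1}$$
Define $H_n'$ in the same way for $\theta_n'$.

Let $x\in\mathcal E_{\theta_n}(\nu)$. Apply (C2) for $\theta_n$ and then (C1) for $\theta_n'$. By (C0), replacing $U_t$ by $\nu$ moves each entry of $F_{\theta_n'}$ by at most $\zeta$. We obtain $t$ and $x'\in\mathcal E_{\theta_n'}(\nu)$ with
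$$\|x-S_t\|_\infty\le\mu+\zeta,\qquad\|x'-S_t\|_\infty\le\mu+2\zeta. \tag{B.2}$$
The same holds with the two systems exchanged. Hence
$$|H_n(v,\nu)-H_n'(v,\nu)|\le(2\mu+3\zeta)\|v\|_1. \tag{B.3}$$

*Step 1: $D_n:=A_n'-A_n$ tends to zero.* Take $\nu=0$ and $v=A_n'$ in (B.3). Since $D_n(0)=0$,
$$R\Big(\sqrt{1+\|[D_n/A_n]\|_2^2}-1\Big)\le(2\mu+3\zeta)2^{p^*}.$$
So $\|[D_n/A_n]\|_2\to0$, and therefore $D_n=[A_n[D_n/A_n]]\to0$. In particular, (7) applies to both $A_n$ and $A_n'$ for large $n$.

*Step 2: removal of the quantization step.* Call $v$ *generic* if $v_0\ne0$ and $v_1/v_0$ is irrational. We claim that every fixed generic $v$ satisfies
$$\limsup_n\sup_\nu|H_n(v,\nu)-H_n'(v,\nu)|\le2\rho\|v\|_1. \tag{B.4}$$
For $\varepsilon=0$, this follows from (B.3). Suppose $\varepsilon>0$. Put $k=\deg v+1$, choose signs $\sigma_i=\pm1$ with $\sigma_iv_i=|v_i|$, and fix $\beta>0$.

There is a constant $C$ such that every translate of $\varepsilon\mathbb Z^k$ contains a point $f$ with
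$$\|f\|_2\le C,\qquad|\langle v,f\rangle|\le\beta|v_0|/2. \tag{B.5}$$
Indeed, the translate meets $[0,\varepsilon)^k$, where $|\langle v,\cdot\rangle|\le\varepsilon\|v\|_1$. Since $\langle v,\varepsilon\mathbb Z^k\rangle$ is dense in $\mathbb R$, a fixed finite set of lattice vectors corrects every such value to within $\beta|v_0|/2$.

Put
$$\omega^*=[v/A_n]/\|[v/A_n]\|_2,\qquad x^*=F_{\theta_n}((R-\beta)\omega^*,\nu).$$
Choose $f$ satisfying (B.5), padded with zeros, so that $x=x^*+f$ has
$$\ell_i:=x_i-\sigma_i(\mu+2\zeta)\in\varepsilon\mathbb Z\qquad(0\le i<k).$$

We check that $x\in\mathcal E_{\theta_n}(\nu)$. The vector with entries $\omega^f_i=\sum_j(A_n)_jf_{i+j}$ satisfies $F_{\theta_n}(\omega^f,0)=f$ and $\|\omega^f\|_2\le2^{p^*}C$. Since $\|[v/A_n]\|_2\ge|v_0|$,
$$|\langle\omega^*,\omega^f\rangle|=\frac{|\langle v,f\rangle|}{\|[v/A_n]\|_2}\le\frac\beta2.$$
Therefore, for large $n$ and uniformly in $\nu$,
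$$\|(R-\beta)\omega^*+\omega^f\|_2^2\le R^2-\beta R+4^{p^*}C^2\le R^2.$$
So $x\in\mathcal E_{\theta_n}(\nu)$. Also, $\langle v,x\rangle\ge H_n(v,\nu)-2\beta\|v/A_n\|_2$.

Take $t$ and $x'$ from (B.2). For $i<k$, we have $\sigma_i(s_{t-i}-\ell_i)\ge\zeta>0$. This number lies in $\varepsilon\mathbb Z$, so it is at least $\varepsilon$. Consequently,
$$\sigma_i(x_i'-x_i)\ge\varepsilon-2(\mu+2\zeta)=-2\rho-4\zeta.$$
Multiplying by $|v_i|$ and summing gives
$$H_n'(v,\nu)\ge H_n(v,\nu)-2\beta\|v/A_n\|_2-(2\rho+4\zeta)\|v\|_1.$$
The same argument applies with the systems exchanged, and $\|v/A_n'\|_2$ is bounded by Step 1. Letting $n\to\infty$ and then $\beta\to0$ proves (B.4).

*Step 3: removal of the truncation.* Put $G_n=B_n'/A_n'-B_n/A_n$. By (B.1), the supremum in (B.4) equals
$$R\,\big|\|[v/A_n']\|_2-\|[v/A_n]\|_2\big|+\delta\|[vG_n]\|_1.$$
Condition (C0) gives $\|B_n'\|_1\le2^{p^*}/\zeta$. So, by (7), dropping the brackets changes this expression by $O(R\lambda^m)=o(1)$. Thus, for generic $v$,
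$$\limsup_n\Big(R\,\big|\|v/A_n'\|_2-\|v/A_n\|_2\big|+\delta\|vG_n\|_1\Big)\le2\rho\|v\|_1. \tag{B.6}$$

*Step 4: the bound for $A$.* By Parseval's identity, $A\mapsto\|v/A\|_2$ is continuously differentiable on the stable set. Since $A_n,A_n'\to A$,
$$\|v/A_n'\|_2-\|v/A_n\|_2=-\frac{\langle v/A,\,vD_n/A^2\rangle}{\|v/A\|_2}+o(N_A(D_n)).$$
Restricting (4) to generic $v$ does not change the supremum, by continuity. Fix $\beta\in(0,1)$. The unit sphere of $N_A$ in $\mathcal P$ is compact. Hence there is a finite set of generic $v$ over which the maximum of the quotient in (4) is at least $(1-\beta)N_A(D)$ for every $D\in\mathcal P$. Applying (B.6) to this set gives
$$(1-\beta-o(1))\,R\,N_A(D_n)\le2\rho+o(1).$$
Letting $\beta\to0$ proves the first part of (10).

*Step 5: the bound for $B$.* Take $v=1+\beta z$ with irrational $\beta\in(0,1)$. Then $\|vG_n\|_1\ge(1-\beta)\|G_n\|_1$. Letting $\beta\to0$ in (B.6) gives $\limsup\delta\|G_n\|_1\le2\rho$. In particular, $B_n'$ is bounded, so $\|G_n-(B_n'-B_n)/A\|_1\to0$. This proves the second part of (10). ∎

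## C Proof of Lemma 3.5

We move $A_n$ to $A_n'$ along a segment. At the same time, we move the noise along a flow that preserves its law and cancels most of the change in the output. Transport by flows goes back to Moser (1965). Generating measure-preserving fields from antisymmetric matrices is also standard (see Ma, Chen, & Fox, 2015). The task here is to choose the field so that it attains (4).

Put $K=D/A$ and fix $N_A(D)<c_1<c_2<c$. Let $L\ge p^*$ be an integer, chosen in Step 3. Constants $C_L$ may depend on $L,A,D,c_1,c_2$, but not on $n$.

*Step 1: a tangent field on one block.* Regard $\omega\in\mathbb R^L$ as a sequence on $\mathbb Z$ supported in $[1,L]$, on which filters act by convolution. The adjoint $(A^*\omega)_t=\sum_ja_j\omega_{t+j}$ is supported in $[1-p^*,L]$ and is nonzero when $\omega\ne0$. Taking $v=A(z)\sum_t\omega_tz^{L-t}$ in (4) gives
$$|\langle\omega,K\omega\rangle|\le N_A(D)\,\|\omega\|_2\,\|A^*\omega\|_1. \tag{C.1}$$

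For $\beta>0$ and $\omega\ne0$, define
$$\sigma_t=\frac{(A^*\omega)_t}{\sqrt{(A^*\omega)_t^2+\beta^2\|\omega\|_2^2}},\qquad\xi(\omega)=\frac{\langle\omega,K\omega\rangle}{\langle\sigma,A^*\omega\rangle}\,\sigma,$$
and put $\xi(0)=0$. As $\beta\to0$, $\langle\sigma,A^*\omega\rangle$ tends to $\|A^*\omega\|_1$ uniformly on the unit sphere, where this limit is bounded away from zero. By (C.1), we can fix $\beta$ so that
$$\|\xi(\omega)\|_\infty\le c_1\|\omega\|_2. \tag{C.2}$$

Let $X(\omega)\in\mathbb R^L$ be the restriction of $K\omega-A\xi(\omega)$ to $[1,L]$. It is smooth away from zero and positively homogeneous of degree one. Moreover,
$$\langle X(\omega),\omega\rangle=\langle\omega,K\omega\rangle-\langle A^*\omega,\xi(\omega)\rangle=0. \tag{C.3}$$

*Step 2: a bounded correction that preserves the Gaussian law.* Let $\chi$ be a smooth function on $\mathbb R^L$ that equals $0$ for $\|\omega\|_2\le1$ and $1$ for $\|\omega\|_2\ge2$. Define
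$$\Gamma_{ij}=\chi\,\frac{X_i\omega_j-\omega_iX_j}{\|\omega\|_2^2},\qquad Y_i=\sum_j(\Gamma_{ij}\omega_j-\partial_j\Gamma_{ij}).$$
If $\gamma$ is the standard Gaussian density, then $\gamma Y_i=-\sum_j\partial_j(\gamma\Gamma_{ij})$. Since $\Gamma$ is antisymmetric, $\operatorname{div}(\gamma Y)=0$.

By (C.3), $\sum_j\Gamma_{ij}\omega_j=\chi X_i$. The matrix $\Gamma$ is smooth, and it is homogeneous of degree zero outside a ball, so its derivatives are bounded. Hence $Y$ is smooth and globally Lipschitz, and
$$\|Y(\omega)-X(\omega)\|_\infty\le C_L. \tag{C.4}$$

*Step 3: averaging over block positions.* Let $n\ge2L$, and extend $w\in\mathbb R^n$ by zeros. Let $I$ range over all sets of $L$ consecutive integers, and put $w_I=w1_I$. Let $\xi_I,X_I,Y_I$ be the above fields, translated to $I$ and evaluated at $w_I$. Here $X_I$ and $Y_I$ vanish outside $I$. Define
$$V(w)=\frac1L\sum_{I\subset[1,n]}Y_I,\qquad M=\max_I\|w_I\|_2,\qquad Z=\|w1_{[1,2L]}\|_2+\|w1_{[n-L+1,n]}\|_2.$$
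Each $Y_I$ depends on and acts on only the coordinates in $I$. Hence $\operatorname{div}(\gamma V)=0$ on $\mathbb R^n$. Also, $V$ is smooth and globally Lipschitz, and $\|V(w)\|_\infty\le C_L(1+M)$.

Since $\sum_Iw_I=Lw$,
$$\frac1L\sum_IX_I=Kw-A\bar\xi-r, \tag{C.5}$$
where
$$\bar\xi=\frac1L\sum_I\xi_I,\qquad r_t=\frac1L\sum_{I\not\ni t}(Kw_I-A\xi_I)_t.$$
At most $L+p^*$ of the $\xi_I$ are nonzero at a given index. By (C.2),
$$\|\bar\xi\|_\infty\le(1+p^*/L)\,c_1M.$$
At most $j$ intervals contain $t-j$ but not $t$. At most $2p^*$ intervals not containing $t$ have $(A\xi_I)_t\ne0$. Hence
$$\|r\|_\infty\le\frac ML\Big(\sum_jj|K_j|+2p^*c_1\|A\|_1\Big).$$

Restrict (C.5) to $[1,n]$ and make three changes.

1. Remove from the left side the intervals not contained in $[1,n]$. These have $\|w_I\|_2\le Z$.
2. Replace the remaining $X_I$ by $Y_I$, using (C.4).
3. Set $\bar\xi_t=0$ for $t\le0$. These entries involve only $w_1,\dots,w_{2L}$.

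Each change costs at most $C_L(1+Z)$ in the maximum norm. With filters now acting on $\mathbb R^n$, we obtain
$$\|V(w)-Kw+A\bar\xi+r\|_\infty\le C_L(1+Z).$$
Apply $A^{-1}$, whose gain is at most $\|1/A\|_1$. By the bounds on $\bar\xi$ and $r$, we can fix $L$, independently of $n$, so that
$$\|A^{-1}V(w)-DA^{-2}w\|_\infty\le c_2M+C_L(1+Z). \tag{C.6}$$

*Step 4: the flow.* Solve
$$\frac{dw^\tau}{d\tau}=\eta_nV(w^\tau),\qquad w^0=w,\qquad0\le\tau\le1,$$
and put $\Phi_n(w)=w^1$. The field is smooth and globally Lipschitz, so $\Phi_n$ is a diffeomorphism. Since $\operatorname{div}(\gamma V)=0$, Liouville's theorem shows that every $w^\tau$ is standard Gaussian.

Put $A_{n,\tau}=A_n+\tau\eta_nD$ and $x^\tau=A_{n,\tau}^{-1}w^\tau$. Then
$$\frac{dx^\tau}{d\tau}=\eta_n\big(A_{n,\tau}^{-1}V(w^\tau)-DA_{n,\tau}^{-2}w^\tau\big).$$
We have $\|1/A_{n,\tau}-1/A\|_1\to0$ uniformly in $\tau$, and $\|w\|_\infty+\|V(w)\|_\infty\le C_L(1+M)$. So (C.6) gives
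$$\Big\|\frac{dx^\tau}{d\tau}\Big\|_\infty\le|\eta_n|\Big((c_2+o(1))M(w^\tau)+C_L\big(1+Z(w^\tau)\big)\Big),$$
where the $o(1)$ is deterministic. Integrating,
$$\|x^1-x^0\|_\infty\le|\eta_n|\big((c_2+o(1))R+C_LT_n\big), \tag{C.7}$$
where
$$T_n=\int_0^1\Big(1+Z(w^\tau)+(M(w^\tau)-R)_+\Big)\,d\tau.$$

For standard Gaussian $\omega\in\mathbb R^L$, Gaussian concentration gives $\mathbb P(\|\omega\|_2>\sqrt L+x)\le e^{-x^2/2}$ for $x\ge0$. The maximum $M$ is attained on one of at most $n$ intervals inside $[1,n]$. Therefore
$$\mathbb P(M>R+\sqrt L+x)\le ne^{-(R+x)^2/2}\le e^{-x^2/2}.$$
Since every $w^\tau$ is standard Gaussian, $\mathbb ET_n$ is bounded in $n$. By Markov's inequality, $T_n/R\to0$ in probability. The lemma follows from (C.7) and $c_2<c$. ∎
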